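\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of large costs in adversarial Bandits with Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the regret caused by large costs in adversarial Bandits with Knapsack (BwK). Rangi, Franceschetti and Tran-Thanh showed that, with budget $B$, one cost of size $B^{\alpha}$ forces regret $B^{\alpha}/2$, and they asked for a matching algorithm. We let each of $K$ actions cost one unit plus an overcharge, which is at most $s$ in any round and at most $D$ over the game. Without a bound on the total, the regret is linear. For $s=D$, the case that contains their example, the minimax regret is $(\ln K+O(1))D$ whenever $\sqrt{KB}\le D\le B/\ln^2K$. It is attained by Toll.BwK, an algorithm that never looks at a cost. For general $s$, a second algorithm and a second lower bound show that the minimax regret is
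\[
\Theta\left(\min\left\{B,\ \sqrt{KB}+D+\frac{D\ln K}{\ln(2D/s)}\right\}\right),
\]
except possibly when $D$ is within logarithmic factors of $\sqrt{KB}$. For large $D$ we also determine the rates with full information and with unobserved costs. The three rates are different.
\end{abstract}

\section{Introduction}

In Bandits with Knapsack (BwK), a player selects one of $K$ actions in each round, collects its reward, and pays its cost out of a budget $B$. The game lasts as long as the budget does. In many applications an action has a routine price but is occasionally far more expensive. A machine may need a major repair, or a supplier may impose a surcharge. One such payment can remove many rounds from the game.

Rangi, Franceschetti and Tran-Thanh \cite{rangi} raised the question of large costs in the adversarial setting. In their example there are two actions, and every cost equals one except for a single cost $B^{\alpha}$. They showed that the regret is then at least $B^{\alpha}/2$, and left open the design of an algorithm with regret $O(B^{\alpha})$ for $\alpha>1/2$.

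A bound on the individual costs cannot suffice for this, since costs in $\{1,2\}$ already force linear regret (Section \ref{sec:minimax}). We therefore use two parameters. Call the part of a cost above one its \emph{overcharge}. Each action is overcharged by at most $s$ in a round and by at most $D$ in total. The example of \cite{rangi} is covered by $s=D=B^{\alpha}$.

The difficulty is that a fixed action pays at most $D$ in overcharges, whereas a player who moves between actions may pay $KD$. A standard bandit algorithm thus guarantees $O(\sqrt{KB}+KD)$. Running EXP3 \cite{auer} on the sum of the loss and the overcharge gives $O(D+\sqrt{K(B+sD)\ln K})$ by the usual second-moment bound. For $s=D$ this is still a factor $\sqrt{K\ln K}$ above the known lower bound.

We make three contributions, collected in Table \ref{table}. First, we show that for $s=D$ the constant $1/2$ of \cite{rangi} can be raised to $\ln K-O(1)$ and no further. The matching algorithm, Toll.BwK, also has regret $O(D\ln K)$ plus the usual logarithmic term when the rewards are stochastic. Second, we find the effect of dividing the total overcharge into $m=D/s$ parts: it changes the base of the logarithm, and the regret has order $D+D\ln K/\ln(2m)$. The lower bound hides a few safe actions among many that look identical. The upper bound is attained by Hire.BwK and rests on a bound for the number of actions that ever come near a perturbed leader. Third, we separate three forms of feedback. For $m\approx\ln K$ and large $D$, the minimax regret has order $D$ with full information, $D\ln K/\ln\ln K$ with bandit feedback, and $D\ln K$ when costs are not observed.

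\begin{table}[t]
\centering
\begin{tabular}{lll}
\textbf{Setting} & \textbf{Upper bound} & \textbf{Lower bound}\\ \hline
Bandit, $s=D$ \cite{rangi} & open & $D/2$\\
Bandit, EXP3 with overcharges added & $O(D+\sqrt{KsD\ln K})$ & \\
Bandit, $s=D\le B/\ln^2K$ (this work) & $D\ln K+O(D)$ & $D\ln K-6D$\\
Bandit (this work) & $O(D+D\ln K/\ln(2m))$ & matching\\
Full information (this work) & $O(D+s\ln K)$ & matching\\
Reward-only feedback (this work) & $O(D\ln K)$ & matching
\end{tabular}
\caption{Regret for $D\ge\sqrt{KB}\ln B$, with $m=D/s$. All rates are truncated at $B$.}
\label{table}
\end{table}

\subsection{Related Work}

The general stochastic BwK problem is due to Badanidiyuru et al.\ \cite{bks}. For adversarial BwK with a time horizon, Immorlica et al.\ \cite{isss} showed that the choice between spending and saving rules out sublinear regret, and competitive ratios have been studied instead \cite{isss,ks}. Sublinear regret is possible again when the spending of the benchmark is restricted \cite{braverman25,stradi}.

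The closest result of this kind is that of Braverman et al.\ \cite{braverman26}. They obtain the optimal regret $\Theta((D+\sqrt T)\sqrt{\log F})$ over $T$ rounds against $F$ experts whose cumulative spending stays within $D$ of a schedule. Their condition is more permissive than ours, since deviations may cancel. On the other hand, they assume full information and costs in $[0,1]$. Our results concern bandit feedback and individual costs that may be as large as the regret itself.

Several of our tools come from earlier work. Toll.BwK modifies the Tsallis-entropy algorithm \cite{ab,zs}, and its stochastic bound uses the self-bounding argument of \cite{wl,zs}. Paying for a quantity that grows multiplicatively from $1/K$ to $1$ is an idea from online selection and online set cover \cite{aafl,setcover}. Hire.BwK uses implicit exploration \cite{kocak}, a sum of entropy and log-barrier regularizers \cite{bcl}, and a shift of the regularizer that permits a moving comparator \cite{bcns}. It also uses a perturbed leader and a form of the be-the-leader argument \cite{kv}. Sets of actions close to a perturbed leader at a given time appear in \cite{dln,fo}, whereas we need to control their union over the game. Nested random sets are a standard device in lower bounds for online load balancing \cite{anr}.

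\section{Problem Formulation}

Let $2\le K\le B$ and $1\le s\le D\le B$ be integers known to the player, with $m=D/s$ an integer. Before the game, an adversary fixes rewards $r_t(i)\in[0,1]$ and costs $c_t(i)=1+x_t(i)$ for $t\in[B]$ and $i\in[K]$, subject to
\begin{equation}\label{eq:class}
0\le x_t(i)\le s,\qquad \sum_{t=1}^{B}x_t(i)\le D .
\end{equation}
Thus the minimum cost is normalized to one, as in the large-cost example of \cite{rangi}. At round $t$ the player selects $i_t$. If $c_t(i_t)$ exceeds the remaining budget, the game ends with no reward for that round. Otherwise the player pays the cost and collects $r_t(i_t)$.

Under \emph{bandit} feedback, which is the default, the player then sees $r_t(i_t)$ and $c_t(i_t)$. Under \emph{reward-only} feedback it sees just $r_t(i_t)$. Under \emph{full information} it sees the rewards and the costs of all actions.

Let $G(\mathcal A)$ be the expected total reward of a strategy $\mathcal A$, and let $G(i)$ be that of always selecting $i$. The regret is
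\[
R(\mathcal A)=\max_{i\in[K]}G(i)-G(\mathcal A).
\]
The minimax regret $R^*$ is the infimum over strategies of the supremum of $R(\mathcal A)$ over instances satisfying \eqref{eq:class}.

It is convenient to let every strategy run for all $B$ rounds, with the rounds after the end of the game earning nothing. Write $\ell_t(i)=1-r_t(i)$ and $L(i)=\sum_{t=1}^B\ell_t(i)$, and let $i^*$ minimize $L$. If $X=\sum_{t=1}^Bx_t(i_t)$, then the first $B-\lceil X\rceil$ rounds are affordable. Since $G(i)\le B-L(i)$, we obtain
\begin{equation}\label{eq:upper}
R(\mathcal A)\le 1+\E\sum_{t=1}^{B}\big(\ell_t(i_t)+x_t(i_t)\big)-L(i^*).
\end{equation}
For the lower bounds, let $\tau\le B$ be the last round that the player attempts. The costs up to and including round $\tau$ sum to at most $B+1+s$. Hence, for every $\lambda\ge0$,
\begin{equation}\label{eq:lower}
G(\mathcal A)\le\lambda(B+1+s)+\E\sum_{t=1}^{\tau}\big(r_t(i_t)-\lambda c_t(i_t)\big).
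\end{equation}
The event $\{\tau\ge t\}$ is determined before round $t$, so each summand may be replaced by its conditional expectation given the past.

\section{Adversarial BwK with large overcharges}

This section presents Toll.BwK (Algorithm \ref{alg:toll}) and shows that its leading constant is optimal when $s=D$.

If action $i$ is never selected with probability above $\bar p(i)$, its overcharges cost the player at most $D\bar p(i)$ in expectation. It is therefore enough to control the sum of these record probabilities. Toll.BwK adds a toll to the estimated loss of an action whenever its probability sets a new record. Given estimates $\hat L_{t-1}$ and records $\bar p_{t-1}$, it uses the positive probability vector $p_t$ for which
\begin{equation}\label{eq:rule}
\hat L_{t-1}(i)+\kappa\ln\big(K\max\{\bar p_{t-1}(i),p_t(i)\}\big)-\frac{\beta_t}{\sqrt{p_t(i)}}
\quad\text{is the same for all }i .
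\end{equation}
As a function of $p_t(i)\in(0,\infty)$, this expression is a continuous increasing bijection onto $\mathbb R$. Exactly one common value therefore makes the coordinates sum to one.

\begin{algorithm}[t]
\caption{Toll.BwK}\label{alg:toll}
\begin{algorithmic}
\State Input: toll rate $\kappa>0$ and parameters $2\le\beta_1\le\beta_2\le\cdots$
\State Initialization: $\hat L_0(i)=0$ and $\bar p_0(i)=1/K$ for all $i\in[K]$
\For{$t=1,\dots,B$}
\State Compute $p_t$ from \eqref{eq:rule}, and set $\bar p_t(i)=\max\{\bar p_{t-1}(i),p_t(i)\}$
\State Select $i_t\sim p_t$ and observe $\ell_t(i_t)$
\State Set $\hat\ell_t(i)=\ell_t(i)\one(i=i_t)/p_t(i)$ and $\hat L_t=\hat L_{t-1}+\hat\ell_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:toll}
With $\kappa=D$ and $\beta_t=2\sqrt t$, Toll.BwK uses reward-only feedback and has regret at most
\[
D(1+\ln K)+12\sqrt{KB}+1 .
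\]
Suppose instead that the reward vectors are i.i.d., with a unique best action $i^*$ and mean reward gaps $\Delta(i)$, and that the costs are any fixed sequence satisfying \eqref{eq:class}. Then the same algorithm has regret at most
\[
2D(1+\ln K)+36\sum_{i\ne i^*}\frac{1+\ln B}{\Delta(i)}+1 .
\]
\end{theorem}

The proof is in Section \ref{app:toll}. Its main point is an asymmetry in the tolls. Any one action is charged at most $D\ln K$, while the tolls weighted by the player's probabilities add up to at least $D(\sum_i\bar p_B(i)-1)$. Having low regret with the tolls included therefore leaves a surplus that pays for the overcharges.

The next theorem shows that the term $D\ln K$ is necessary.

\begin{theorem}\label{thm:race}
For every strategy, even with full information, there is an instance in which each action is overcharged at most once and the regret is at least
\[
\frac{s\ln K}{1+2s\ln K/B}-4s .
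\]
\end{theorem}

\begin{proof}
The bound is negative for $K=2$, so assume $K\ge3$. Let $\rho=\ln K/B$, $h=1-e^{-\rho}$ and $\lambda=1/(1+hs)$. Draw independent exponential variables $\xi_1,\dots,\xi_K$ of rate $\rho$. Action $i$ has reward $1$ up to and including round $\lceil\xi_i\rceil$, and reward $\lambda$ afterwards. It is overcharged by $s$ at round $\lceil\xi_i\rceil$ and at no other round.

Given the past, an action that has not yet been overcharged has reward $1$ and expected cost $1+hs$. Any other action has reward $\lambda$ and cost $1$. In both cases $r_t(i)-\lambda c_t(i)$ has conditional mean zero. By \eqref{eq:lower}, the player's expected gain is at most $\lambda B+1+s$.

Let $\xi=\max_i\xi_i$. The action attaining this maximum completes at least $B-s$ rounds, so it gains at least $\lambda B+(1-\lambda)\min\{\xi,B\}-s$. Since $\Prob(\xi\le y)\le\exp(-Ke^{-\rho y})\le e^{\rho y}/K$,
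\[
\E\min\{\xi,B\}\ge B-\int_0^B\frac{e^{\rho y}}{K}\,dy\ge\frac{\ln K-1}{\rho}.
\]
Also, $h\ge\rho/(1+\rho)$ gives $1-\lambda\ge\rho s/(1+2\rho s)$. The regret, averaged over the instance, is thus at least $s(\ln K-1)/(1+2\rho s)-2s-1$. The claim follows.
\end{proof}

For $s=D\le B/\ln^2K$, the two theorems and the inequality $1/(1+y)\ge1-y$ give
\begin{equation}\label{eq:sharp}
D\ln K-6D\ \le\ R^*\ \le\ D\ln K+D+12\sqrt{KB}+1 .
\end{equation}
In particular, fix $\alpha\in(1/2,1)$, and let $s=D=\lfloor B^\alpha\rfloor$ and $K\le B^{2\alpha-1}$. Then $R^*=(\ln K+O(1))B^{\alpha}$ for large $B$. On this class, the rate $O(B^\alpha)$ requested in \cite{rangi} is attainable for each fixed $K$, but not uniformly in $K$.

The first bound of Theorem \ref{thm:toll} also holds if the overcharge is measured from the cheapest action of each round. Indeed, \eqref{eq:upper} then holds with the horizon $B$ replaced by the number of rounds affordable at the cheapest costs, and the analysis of Toll.BwK applies to every horizon.

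\section{Adversarial BwK with divided overcharges}

When $m=D/s$ is large, the player can notice that an action is being overcharged before paying the whole amount. This section presents Hire.BwK (Algorithm \ref{alg:hire}), which uses this information, and a matching lower bound. We do not optimize the constants. Set
\[
\Lambda=m^{1/7},\quad w=1100D,\quad \theta=\frac{w}{\ln\Lambda},\quad
\gamma=\frac{1}{7700\ln B},\quad \epsilon=\frac1{KB},\quad \eta=\frac{\ln(1+KB)}{D}.
\]

The algorithm has three parts. The \emph{scout} is a copy of Toll.BwK that controls a random fraction $\gamma$ of the rounds. Its estimates $\hat L_t$ define the scores
\[
V_t(i)=\hat L_{t-1}(i)/\gamma+\theta\ln u_i,\qquad M_t=\min_iV_t(i),\qquad t\in[B+1],
\]
where $u_1,\dots,u_K$ are independent exponential variables of mean one, drawn once. The \emph{leader} at time $t$ is the action with score $M_t$, which is almost surely unique. An action is \emph{near} at time $t$ if $V_t(i)\le M_t+w$.

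The \emph{pool} $H_t$ consists of the actions that have been near at some time up to $t$. We say that these actions have been hired.

The \emph{master} controls the remaining rounds and selects only hired actions. It runs mirror descent with the Bregman divergence $d_\Psi$ of
\[
\Psi(q)=\sum_{i\in[K]}\Big(\frac1\eta\,(q(i)+\epsilon)\ln(q(i)+\epsilon)-2s\ln\big(q(i)+1/m\big)\Big).
\]
The master's observations are never passed to the scout, so they have no effect on hiring.

\begin{algorithm}[t]
\caption{Hire.BwK}\label{alg:hire}
\begin{algorithmic}
\State Initialization: draw $u_1,\dots,u_K$, and let $q_1$ be uniform on $H_1$
\State Start the scout with $\kappa=\gamma D$ and $\beta_t=D/\sqrt K$ for all $t$
\For{$t=1,\dots,B$}
\State The scout draws $j_t\sim p_t$; independently, draw $\chi_t\sim\mathrm{Bernoulli}(\gamma)$
\If{$\chi_t=1$}
\State Select $i_t=j_t$, and set $\tilde\ell_t=\tilde x_t=0$
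\Else
\State Select $i_t\sim q_t$, and set
$\tilde\ell_t(i)=\dfrac{\ell_t(i)\one(i=i_t)}{q_t(i)+\epsilon}$ and
$\tilde x_t(i)=\dfrac{x_t(i)\one(i=i_t)}{q_t(i)+1/m}$
\EndIf
\State Report the loss $\chi_t\ell_t(j_t)$ to the scout, and compute $H_{t+1}$
\State Let $q_{t+1}$ minimize $\ip{q}{\tilde\ell_t+2\tilde x_t}+d_\Psi(q,q_t)$ over distributions $q$ on $H_{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hire}
If $m\ge128$ and $D\ge1300\sqrt{KB}\ln B$, then the regret of Hire.BwK is at most
\[
16D+7700\,\frac{D\ln K}{\ln m}.
\]
\end{theorem}

The proof is in Section \ref{app:hire}, and we outline it here. The master competes with any sequence of hired actions, at a price of $O(D)$ per switch but only $2s=2D/m$ per hire. The pool may grow to contain all $K$ actions, so this price must be recovered. Whenever an action that was not near later becomes the leader, a sequence that follows it from the moment it becomes near gains about $w$ relative to $M_t$. We show that in expectation there are only $O(m)$ hires for each of a set of disjoint climbs of this kind, apart from an initial $O(m)$. The climbs therefore pay for the hires. What remains is the effect of the perturbation, $\theta\ln K$.

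The next theorem shows that observing costs cannot save more than the factor $\ln m$, and that without observing them nothing is saved.

\begin{theorem}\label{thm:nested}
Let $n=8m$ under bandit feedback and $n=8$ under reward-only feedback. Let $J=\min\{\lfloor\log_nK\rfloor,\lfloor B/D\rfloor\}$. Every strategy has regret at least $\frac3{16}DJ-s$ on some instance satisfying \eqref{eq:class}.
\end{theorem}

\begin{proof}
We may assume $J\ge1$. Let $A_0=[n^J]$. For $j\in[J]$, let $A_j$ be a uniformly random subset of $A_{j-1}$ of size $|A_{j-1}|/n$. Independently, each round is a \emph{shock} with probability $1/s$. A round belongs to stage $j$ if the number of shocks strictly before it lies in $[(j-1)m,\,jm)$.

In stage $j\le J$, the actions of $A_{j-1}$ have reward $1$ and all others have reward $1/2$. At each shock of this stage, the actions of $A_{j-1}\setminus A_j$ are overcharged by $s$. After stage $J$ all rewards are $1/2$. There are no other overcharges. Each action is overcharged in at most one stage, so \eqref{eq:class} holds.

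Let $N$ be the number of rounds of $[B]$ in stages $1,\dots,J$. The action in $A_J$ is never overcharged and gains $(B+N)/2$. Counting the shocks in these rounds gives
\[
\E N/s=\E\min\{\mathrm{Bin}(B,1/s),\,mJ\}\ge mJ/2 .
\]
Here we used $mJ\le\lfloor B/s\rfloor$, and the fact that a binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{kb}. The best action thus gains at least $B/2+DJ/4$ in expectation.

Call a round of stage $j\le J$ \emph{safe} if $i_t\in A_j$. Given the sets, the past and $i_t$, the mean of $r_t(i_t)-c_t(i_t)/2$ is $1/2$ in a safe round and zero in any other round. A safe round is a shock with conditional probability $1/s$. Hence \eqref{eq:lower} bounds the player's expected gain by
\[
\frac{B+1+s}{2}+\frac s2\,\E[\text{number of safe shocks}].
\]

Fix a stage $j$, and condition on the shocks, the player's randomness and $A_0,\dots,A_{j-1}$. Under bandit feedback, consider the at most $m$ actions that the player would select at the shocks of this stage if $A_j$ were empty. Before the first safe shock of the stage, the real observations agree with those of this hypothetical run. A safe shock therefore occurs only if one of these actions is in $A_j$, which has probability at most $m/n=1/8$. Under reward-only feedback, the selections in stage $j$ do not depend on $A_j$, so each shock is safe with probability at most $1/8$.

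In both cases the stage has at most $m/8$ safe shocks in expectation. The player's expected gain is then at most $B/2+s+DJ/16$, and the theorem follows.
\end{proof}

\section{BwK with unrestricted cost and the minimax regret}\label{sec:minimax}

We now show that a term of order $D$ is needed for every $s$ and $K$. The argument adapts the spend-or-save example of \cite{isss} to a game with no free action.

\begin{theorem}\label{thm:linear}
Every strategy, even with full information, has regret at least $D/12$ on some instance satisfying \eqref{eq:class} with costs in $\{1,2\}$.
\end{theorem}

\begin{proof}
Let $d=\min\{D,\lfloor B/2\rfloor\}\ge D/3$. In the first $d$ rounds, action $1$ has reward $1/2$ and cost $2$, and the other actions have reward $0$ and cost $1$. Afterwards every action has cost $1$ and reward $\omega\in\{0,1\}$. The expected number $y$ of selections of action $1$ in the first $d$ rounds does not depend on $\omega$, and the player gains $y/2+\omega(B-d-y)$. For $\omega=0$, the regret against action $1$ is $(d-y)/2$. For $\omega=1$, the regret against action $2$ is $y/2$. One of these is at least $d/4$.
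\end{proof}

With $D=B$ the regret is linear, so the question of \cite{rangi} has a negative answer if only the individual costs are bounded. Halving the costs and the budget gives an instance with costs in $[1/2,1]$. Thus the $O(\sqrt B)$ bounds stated in Theorems 1 and 4 of \cite{rangi} cannot hold for the regret against the best fixed action on all cost sequences. Their proofs assume that the stopping times of the player and of the best action differ by at most $K/c_{\min}$. In the instance with $\omega=1$, the expected difference is $y$.

Combining the theorems gives the minimax rates. The proof is in Section \ref{app:cor}.

\begin{corollary}\label{cor}
Under bandit feedback,
\[
R^*=\Theta\left(\min\left\{B,\ \sqrt{KB}+D+\frac{D\ln K}{\ln(2m)}\right\}\right)
\]
if $D\ge\sqrt{KB}\ln B$, or $D\le\sqrt{KB}/\ln K$, or $m<128$. The lower bound holds for all parameters. If $D\ge\sqrt{KB}\ln B$, then the minimax regret is $\Theta(\min\{B,D+s\ln K\})$ with full information, and $\Theta(\min\{B,D\ln K\})$ with reward-only feedback. All implied constants are absolute.
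\end{corollary}

\section{Conclusion}

The lower bound of \cite{rangi} for large costs can be improved by a factor of order $\ln K$, and \eqref{eq:sharp} gives the exact leading constant when one cost can carry the whole overcharge of an action. When the overcharge is divided into $m$ parts, bandit feedback reduces this factor to order $1+\ln K/\ln(2m)$.

One range is not settled. For $\sqrt{KB}/\ln K<D<\sqrt{KB}\ln B$ and large $m$, our upper and lower bounds may differ by a factor $O(\ln\min\{K,2m\})$. Our algorithms also take $D$ as an input, and Hire.BwK takes $s$ as well. We have not studied adaptation to unknown values of these parameters.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:toll}}\label{app:toll}

\begin{proof}
Let $\sigma=\sum_i\bar p_B(i)$. By \eqref{eq:class},
\begin{equation}\label{eq:record}
\E\sum_tx_t(i_t)=\E\sum_i\sum_tp_t(i)x_t(i)\le D\,\E\sigma .
\end{equation}
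For $\beta_t=2\sqrt t$ we have $2(\beta_t-\beta_{t-1})+4/\beta_t\le6/\sqrt t$. Lemma \ref{lem:toll} below therefore gives
\begin{equation}\label{eq:tollmain}
\E\sum_t\big(\ell_t(i_t)-\ell_t(i^*)\big)+D\,\E\sigma
\le D(1+\ln K)+6\,\E\sum_t\sum_{i\ne i^*}\sqrt{p_t(i)/t}.
\end{equation}
Since $\sum_i\sqrt{p_t(i)}\le\sqrt K$, the last term is at most $12\sqrt{KB}$. The first claim follows from \eqref{eq:upper} and \eqref{eq:record}.

For i.i.d.\ rewards, apply the lemma to each realization, with the action $i^*$ of highest mean as comparator, and average. This gives \eqref{eq:tollmain} again, and its first term is $\bar R=\sum_t\sum_i\Delta(i)\E p_t(i)$. The inequality $6\sqrt{p/t}\le\Delta p/2+18/(\Delta t)$ yields
\[
\frac{\bar R}{2}+D\,\E\sigma\le D(1+\ln K)+18\sum_{i\ne i^*}\frac{1+\ln B}{\Delta(i)}.
\]
The argument for \eqref{eq:upper} bounds the regret by $1+\bar R+D\,\E\sigma$, which proves the second claim.
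\end{proof}

\begin{lemma}\label{lem:toll}
Let $\beta_0=0$. For any fixed losses in $[0,1]$ and any $j\in[K]$, Algorithm \ref{alg:toll} satisfies
\[
\E\sum_{t=1}^B\big(\ell_t(i_t)-\ell_t(j)\big)+\kappa\,\E\sigma
\le\kappa(1+\ln K)+\sum_{t=1}^B\Big(2(\beta_t-\beta_{t-1})+\frac4{\beta_t}\Big)\E\sum_{i\ne j}\sqrt{p_t(i)} .
\]
\end{lemma}

\begin{proof}
Let $Q_t(i)=\kappa\ln(K\bar p_t(i))\in[0,\kappa\ln K]$ and $f(p)=\sum_i\sqrt{p(i)}-1$. Define
\[
\Phi_t(z)=\min_p\{\ip pz-2\beta_tf(p)\},\qquad
\phi_t=\Phi_t(\hat L_t+Q_t),\qquad \phi_t'=\Phi_t(\hat L_{t-1}+Q_t),
\]
where $p$ ranges over probability vectors. Then $\phi_0=0$ and $\phi_B\le\hat L_B(j)+\kappa\ln K$. Condition \eqref{eq:rule} says that $p_t$ attains the minimum in $\phi_t'$. Using $p_t$ as a candidate in $\phi_{t-1}$, we get
\begin{equation}\label{eq:step1}
\phi_t'-\phi_{t-1}\ge\ip{p_t}{Q_t-Q_{t-1}}-2(\beta_t-\beta_{t-1})f(p_t).
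\end{equation}
The toll of $i$ changes only if $p_t(i)=\bar p_t(i)$. Since $y\ln(y/y')\ge y-y'$,
\begin{equation}\label{eq:step2}
\sum_t\ip{p_t}{Q_t-Q_{t-1}}=\kappa\sum_t\sum_i\bar p_t(i)\ln\frac{\bar p_t(i)}{\bar p_{t-1}(i)}\ge\kappa(\sigma-1).
\end{equation}

Next let $q$ attain the minimum in $\phi_t$. Put $y_i=\sqrt{q(i)}-\sqrt{p_t(i)}$ and $v_i=\hat\ell_t(i)-\ell_t(i_t)$. By \eqref{eq:rule} and $\ip{p_t}{\hat\ell_t}=\ell_t(i_t)$,
\[
\phi_t-\phi_t'=\ell_t(i_t)+\sum_i\Big(\big(y_i^2+2y_i\sqrt{p_t(i)}\big)v_i+\frac{\beta_ty_i^2}{\sqrt{p_t(i)}}\Big).
\]
As $v_i\ge-1\ge-\beta_t/(2\sqrt{p_t(i)})$, the $i$th summand is at least
\[
2y_iv_i\sqrt{p_t(i)}+\frac{\beta_ty_i^2}{2\sqrt{p_t(i)}}\ge-\frac{2}{\beta_t}\,p_t(i)^{3/2}v_i^2 .
\]
Given the past, the mean of $v_i^2$ is at most $p_t(i)(1/p_t(i)-1)^2+1-p_t(i)=(1-p_t(i))/p_t(i)$. Moreover, $\sum_i\sqrt{p_t(i)}(1-p_t(i))\le2\sum_{i\ne j}\sqrt{p_t(i)}$. Hence
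\begin{equation}\label{eq:step3}
\E[\phi_t-\phi_t']\ge\E\,\ell_t(i_t)-\frac4{\beta_t}\,\E\sum_{i\ne j}\sqrt{p_t(i)} .
\end{equation}
Sum \eqref{eq:step1} and \eqref{eq:step3} over $t$. The lemma follows from \eqref{eq:step2}, the bound $f(p_t)\le\sum_{i\ne j}\sqrt{p_t(i)}$, and $\E\hat L_B(j)=\sum_t\ell_t(j)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hire}}\label{app:hire}

In this section $p_t$, $\hat\ell_t$, $\hat L_t$ and $\sigma$ refer to the scout, so that $\hat\ell_t(i)=\chi_t\ell_t(i)\one(i=j_t)/p_t(i)$. The hypotheses give $\Lambda\ge2$ and
\begin{equation}\label{eq:large}
D\ge D^2/B\ge1300^2K\ln^2B .
\end{equation}
In particular, $B\ge D>10^6$.

A \emph{climb} is a pair of times $a<b$ in $[B+1]$ such that the leader at time $b$ is not near at time $a$. Let $S$ be the largest number of climbs that can be arranged as $a_1<b_1\le a_2<b_2\le\cdots$. Let $H=H_{B+1}$.

Let $\mathcal F$ be the sigma field generated by all the $u_i$, $\chi_t$ and $j_t$. It determines the scores and the pools, and it is independent of the randomness with which the master samples. Define
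\[
Z=\E\Big[\sum_{t=1}^B(1-\chi_t)\big(\ell_t(i_t)+x_t(i_t)\big)\,\Big|\,\mathcal F\Big].
\]
An \emph{itinerary} is a partition of $[B]$ into intervals, called pieces, together with one action for each piece that is in the pool throughout that piece. We write $k_t$ for its action at round $t$.

\begin{proof}[Proof of Theorem \ref{thm:hire}]
We use four lemmas, proved below. Lemma \ref{lem:master} compares the master with any itinerary. Lemma \ref{lem:good} defines a likely event $\mathcal E$, and Lemma \ref{lem:path} constructs a good itinerary on it. Lemma \ref{lem:hire} bounds the size of the pool.

On $\mathcal E$, Lemmas \ref{lem:master} and \ref{lem:path} give, for some $F\ge S$,
\begin{align*}
Z&\le(1-\gamma)(M_{B+1}-M_1)-1098DF+9D(2F+1)+2s|H|+D\\
 &\le(1-\gamma)(M_{B+1}-M_1)-1024DS+2s|H|+10D .
\end{align*}
In all cases $Z\le B+KD\le2B^2$, and the last line is at least $-1024B^2$. The complement of $\mathcal E$ has probability at most $2B^{-2}$, so it adds at most $2052\le D$ to the expectation.

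Since $s\Lambda^7=D$ and $\Lambda\ge2$, Lemma \ref{lem:hire} gives $2s\,\E|H|\le D+1024D\,\E S$. Furthermore, $M_{B+1}\le V_{B+1}(i^*)$, and $\min_iu_i$ has the law of $u_1/K$. Therefore $\E[M_{B+1}-M_1]\le L(i^*)+\theta\ln K$, and
\begin{equation}\label{eq:masterfinal}
\E Z\le(1-\gamma)L(i^*)+\theta\ln K+12D .
\end{equation}

It remains to treat the scout's rounds. As $\chi_t$ is independent of the past and of $j_t$, the argument for \eqref{eq:record} gives $\E\sum_t\chi_tx_t(j_t)\le\gamma D\,\E\sigma=\kappa\,\E\sigma$. Apply Lemma \ref{lem:toll}, given $(\chi_t)$, to the losses $\chi_t\ell_t$. We obtain
\begin{align*}
\E\sum_t\chi_t\big(\ell_t(j_t)+x_t(j_t)\big)
&\le\gamma L(i^*)+\gamma D(1+\ln K)+2D+\frac{4KB}{D}\\
&\le\gamma L(i^*)+3D .
\end{align*}
Adding \eqref{eq:masterfinal} and using \eqref{eq:upper}, the regret is at most $\theta\ln K+16D$. Finally, $\theta=7700D/\ln m$.
\end{proof}

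\begin{lemma}\label{lem:master}
For every $\mathcal F$-measurable itinerary with $N$ pieces,
\[
Z\le\sum_t(1-\chi_t)\ell_t(k_t)+8DN+2s|H|+D .
\]
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $\mathcal F$. Let $g_t=\tilde\ell_t+2\tilde x_t$, and let $e_k$ be the point mass at an action $k\in H_t\subseteq H_{t+1}$. The optimality of $q_{t+1}$ gives the usual mirror descent inequality
\begin{equation}\label{eq:omd}
\ip{q_t}{g_t}-g_t(k)\le d_\Psi(e_k,q_t)-d_\Psi(e_k,q_{t+1})+U_t,
\end{equation}
where $U_t=\ip{q_t-q_{t+1}}{g_t}-d_\Psi(q_{t+1},q_t)$.

On $[0,1]$, each partial derivative of $\Psi$ varies by at most $\ln(1+1/\epsilon)/\eta+2sm=3D$. Thus, for any two distributions,
\[
d_\Psi(q,q')\le\ip{\nabla\Psi(q)-\nabla\Psi(q')}{q-q'}\le6D .
\]
Also, $\E\tilde\ell_t(i)\le(1-\chi_t)\ell_t(i)$ and $\E\tilde x_t(i)\le x_t(i)\one(i\in H)$. Summing \eqref{eq:omd} over each piece and using \eqref{eq:class},
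\begin{equation}\label{eq:m1}
\E\sum_t\ip{q_t}{g_t}\le\sum_t(1-\chi_t)\ell_t(k_t)+8DN+\E\sum_tU_t .
\end{equation}

If $\chi_t=1$, then $U_t\le0$. For the other rounds we use two inequalities, valid for $y,z>0$ and $v\ge0$, and obtained by maximizing over $y$:
\begin{align*}
(z-y)v-\frac1\eta\Big(y\ln\frac yz-y+z\Big)&\le\frac z\eta\big(e^{-\eta v}-1+\eta v\big)\le\frac{\eta zv^2}{2},\\
(z-y)v-2s\Big(\frac yz-1-\ln\frac yz\Big)&\le zv-2s\ln\Big(1+\frac{zv}{2s}\Big)\le\frac{z^2v^2}{4s}.
\end{align*}
Only the coordinate $i_t$ can contribute positively to $U_t$. Apply the first inequality with $z=q_t(i_t)+\epsilon$ and $v=\tilde\ell_t(i_t)$, and the second with $z=q_t(i_t)+1/m$ and $v=2\tilde x_t(i_t)$. This gives
\[
U_t\le\frac{\eta}{2(q_t(i_t)+\epsilon)}+\frac{x_t(i_t)^2}{s}.
\]
Since $x_t(i_t)\le s$, it follows that
\begin{equation}\label{eq:m2}
\E\sum_tU_t\le\frac{\eta KB}2+\E\sum_t(1-\chi_t)x_t(i_t).
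\end{equation}

Finally, the definitions of the estimates imply
\[
(1-\chi_t)\big(\ell_t(i_t)+2x_t(i_t)\big)=\ip{q_t}{g_t}+\epsilon\sum_i\tilde\ell_t(i)+\frac2m\sum_i\tilde x_t(i).
\]
Summed over $t$, the last two terms have expectation at most $1+2s|H|$. Combine this with \eqref{eq:m1} and \eqref{eq:m2}, and note that $1+\eta KB/2\le D$ by \eqref{eq:large}.
\end{proof}

\begin{lemma}\label{lem:good}
There is an event $\mathcal E\in\mathcal F$ of probability at least $1-2B^{-2}$ on which the following hold.
\begin{enumerate}
\item[(a)] $M_{t+1}\le M_t+D$ for all $t\in[B]$.
\item[(b)] If action $i$ is near throughout an interval $I\subseteq[B]$, then
\[
\sum_{t\in I}(1-\chi_t)\ell_t(i)\le\frac{1-\gamma}{\gamma}\sum_{t\in I}\hat\ell_t(i)+D .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each $i$, the variables
\[
Y_t(i)=\one\Big(p_t(i)\ge\frac1{9K}\Big)\Big((1-\chi_t)\ell_t(i)-\frac{1-\gamma}\gamma\hat\ell_t(i)\Big)
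\]
are martingale differences. They are at most $1$, and their conditional second moments are at most $1+9K/\gamma\le10K/\gamma$. Take $\lambda=\gamma D/(20KB)\le1$ and use $e^y\le1+y+y^2$ for $y\le1$. For each interval $I$,
\[
\Prob\Big(\sum_{t\in I}Y_t(i)>D\Big)\le\exp\Big(-\lambda D+\frac{10\lambda^2KB}\gamma\Big)=\exp\Big(-\frac{\gamma D^2}{40KB}\Big)\le B^{-5}.
\]
Also, $\Prob(u_k/u_i>B^4)\le B^{-4}$ for all $i,k$. Let $\mathcal E$ be the event that all these sums are at most $D$ and all these ratios are at most $B^4$. As $K\le B$, a union bound gives the stated probability.

On $\mathcal E$, let $i$ be near at time $t\le B$, and choose $k$ with $p_t(k)\ge1/K$. From $V_t(i)\le V_t(k)+w$ and $\theta\le w/\ln2$ we get
\[
\hat L_{t-1}(i)-\hat L_{t-1}(k)\le\gamma(w+4\theta\ln B)\le7\gamma w\ln B=D .
\]
The scout's tolls lie in $[0,\gamma D\ln K]\subseteq[0,D]$. Hence \eqref{eq:rule} gives
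\[
\frac{D}{\sqrt{Kp_t(i)}}\le\frac{D}{\sqrt{Kp_t(k)}}+2D\le3D ,
\]
that is, $p_t(i)\ge1/(9K)$. This proves (b). It also shows that the leader's score increases in one round by at most $9K/\gamma$, which is at most $D$ by \eqref{eq:large}. This proves (a).
\end{proof}

\begin{lemma}\label{lem:path}
On $\mathcal E$, there are an integer $F\ge S$ and an itinerary with $N\le2F+1$ pieces, both determined by $\mathcal F$, such that
\[
\sum_t(1-\chi_t)\ell_t(k_t)\le(1-\gamma)(M_{B+1}-M_1)-1098DF+DN .
\]
\end{lemma}

\begin{proof}
Call $V_t(i)-M_t$ the gap of $i$ at time $t$. Scores never decrease, so by Lemma \ref{lem:good}(a) a gap decreases by at most $D$ in one round.

Fix climbs $a_1<b_1\le\dots\le a_S<b_S$. We construct the pieces backwards, starting from $t=B+1$. Let $i$ be the leader at time $t>1$. Let $t'$ be the smallest time such that $i$ is near throughout $[t',t]$ and no $b_l$ lies strictly between $t'$ and $t$. The gap of $i$ at time $t-1$ is at most $D\le w$, so $t'<t$. Assign $i$ to the rounds $t',\dots,t-1$, and repeat from $t'$ until time $1$ is reached. Near actions are in the pool, so this defines an itinerary.

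Call a piece \emph{full} if $t'>1$ and $i$ is not near at time $t'-1$. In that case the gap of $i$ at time $t'$ exceeds $w-D$. Let $F$ be the number of full pieces.

Each $b_l$ occurs as the time $t$ of some piece. The leader at $b_l$ is not near at $a_l$, so this piece has $a_l<t'<b_l$. Thus $t'$ is neither $1$ nor the end of a chosen climb, and the minimality of $t'$ shows that the piece is full. Hence $F\ge S$. A piece that is not full has $t'\in\{1,b_1,\dots,b_S\}$, so $N\le F+S+1\le2F+1$.

On each piece,
\[
\frac1\gamma\sum_{v=t'}^{t-1}\hat\ell_v(i)=V_t(i)-V_{t'}(i)=M_t-M_{t'}-\big(V_{t'}(i)-M_{t'}\big).
\]
The sum over all pieces is at most $M_{B+1}-M_1-(w-D)F$. Apply Lemma \ref{lem:good}(b) to each piece, and use $(1-\gamma)(w-D)\ge1098D$.
\end{proof}

\begin{lemma}\label{lem:hire}
$\E|H|\le8\Lambda^3+512\Lambda^7\,\E S$.
\end{lemma}

\begin{proof}
Condition on the run of the scout, which is independent of $u_1,\dots,u_K$. Let $\pi_t$ be the probability vector proportional to $\exp(-\hat L_{t-1}(i)/(\gamma\theta))$. The leader at time $t$ minimizes $u_i/\pi_t(i)$, and $i$ is near exactly when $u_i/\pi_t(i)\le\Lambda\min_ku_k/\pi_t(k)$. Comparing independent exponential variables gives
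\begin{equation}\label{eq:race}
\begin{aligned}
\Prob(i\text{ leads at }t)&=\pi_t(i),\\
\Prob(i\text{ is near at }t)&=\frac{\Lambda\pi_t(i)}{\Lambda\pi_t(i)+1-\pi_t(i)}\le\Lambda\pi_t(i).
\end{aligned}
\end{equation}

Let $\delta=1/(64\Lambda^4)$. Call a fixed interval $I$ of times \emph{quiet} if the probability that it contains both times of some climb is at most $\delta$. Let $H_I$ be the set of actions that are near at some time in $I$. We claim that
\begin{equation}\label{eq:quiet}
\E|H_I|\le8\Lambda^3\qquad\text{for every quiet interval }I .
\end{equation}
Write $\mu_i=\min_{t\in I}\pi_t(i)$ and $\nu_i=\max_{t\in I}\pi_t(i)$, with sums $\mu=\sum_i\mu_i$ and $\nu=\sum_i\nu_i\ge1$.

We first bound $\mu$ from below. If $I$ contains no climb, then the leader at the last time of $I$ is near throughout $I$. By \eqref{eq:race}, action $i$ is near throughout $I$ with probability at most $\Lambda\mu_i$. Therefore $\Lambda\mu\ge1-\delta\ge1/2$.

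We next bound the second moment of $|H_I|$. The variable $\zeta=\min_ku_k/\mu_k$ is exponential with mean $1/\mu\le2\Lambda$, and every $i\in H_I$ satisfies $u_i\le\Lambda\nu_i\zeta$. Given $\zeta$ and the action attaining it, the variables $u_i-\mu_i\zeta$ of the other actions are independent exponentials of mean one. So $|H_I|$ is at most one plus a sum of conditionally independent indicators of total mean at most $\Lambda\nu\zeta$. With $y=2\Lambda^2\nu\ge2$,
\begin{equation}\label{eq:second}
\E|H_I|^2\le\E\big[1+3\Lambda\nu\zeta+(\Lambda\nu\zeta)^2\big]\le1+3y+2y^2\le(4\Lambda^2\nu)^2 .
\end{equation}

We now bound $\nu$. Let $C$ count the actions that lead at some time in $I$ but are not near at the first time $a$ of $I$. By \eqref{eq:race},
\[
\E C\ge\sum_i\big(\nu_i-\Lambda\pi_a(i)\big)=\nu-\Lambda .
\]
On the other hand, $C\le|H_I|$, and $C=0$ unless $I$ contains a climb. The Cauchy--Schwarz inequality and \eqref{eq:second} give $\E C\le4\Lambda^2\nu\sqrt\delta=\nu/2$. Hence $\nu\le2\Lambda$, and \eqref{eq:quiet} follows from \eqref{eq:second}.

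A single time forms a quiet interval. Partition $[B+1]$ from left to right into quiet intervals $I_1,\dots,I_n$, each as long as possible. For $l<n$, the interval $I_l$ extended by the first time of $I_{l+1}$ contains a climb with probability greater than $\delta$. These extended intervals overlap only at their endpoints, so $\E S\ge(n-1)\delta$. By \eqref{eq:quiet},
\[
\E|H|\le8\Lambda^3n\le8\Lambda^3\big(1+\E S/\delta\big).
\]
Averaging over the run of the scout completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

\begin{proof}
We begin with the lower bounds. Under every form of feedback, Theorem \ref{thm:linear} gives $s\le D\le12R^*$. The terms subtracted in Theorems \ref{thm:race} and \ref{thm:nested} can therefore be absorbed into the constants. Theorem \ref{thm:race} yields $R^*=\Omega(\min\{B,D+s\ln K\})$. Theorem \ref{thm:nested} yields $R^*=\Omega(D(1+J))$, and $D(1+J)\ge\min\{B,D\log_nK\}$. Instances without overcharges are ordinary bandit problems with horizon $B\ge K$, whose minimax regret is $\Omega(\sqrt{KB})$ \cite[Theorem 5.1]{auer}. Together these prove all the lower bounds.

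For the upper bounds, the regret never exceeds $B$. Theorem \ref{thm:toll} covers reward-only feedback, and it covers bandit feedback when $m<128$ or $D\le\sqrt{KB}/\ln K$. Suppose that $m\ge128$ and $D\ge\sqrt{KB}\ln B$. If $1300D>B$, the bound $B$ suffices. Otherwise, apply Theorem \ref{thm:hire} to the larger class with parameters $1300s$ and $1300D$, which has the same $m$.

With full information, run exponential weights on the nonnegative losses $y_t=\ell_t+2x_t$, with rate $\lambda=\min\{1/(4s),\sqrt{\ln K/B}\}$. The standard potential argument, using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
\[
\sum_t\ip{p_t}{y_t}\le\sum_ty_t(i^*)+\frac{\ln K}\lambda+\frac\lambda2\sum_t\sum_ip_t(i)y_t(i)^2 .
\]
Since $y_t(i)^2\le2+8s\,x_t(i)$, the last term is at most $\lambda B+\sum_t\ip{p_t}{x_t}$. By \eqref{eq:upper}, the regret is at most $1+2D+4s\ln K+2\sqrt{B\ln K}$. This is $O(D+s\ln K)$ in the stated range.
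\end{proof}

\begin{thebibliography}{99}

\bibitem{setcover} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. \emph{STOC}, 2003.

\bibitem{ab} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.

\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem{aafl} B. Awerbuch, Y. Azar, A. Fiat and T. Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time. \emph{STOC}, 1996.

\bibitem{anr} Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms}, 18(2), 1995.

\bibitem{bks} A. Badanidiyuru, R. Kleinberg and A. Slivkins. Bandits with knapsacks. \emph{FOCS}, 2013.

\bibitem{braverman25} M. Braverman, J. Liu, J. Mao, J. Schneider and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

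\bibitem{braverman26} M. Braverman, J. Liu, J. Mao, J. Schneider and E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

\bibitem{bcl} S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.

\bibitem{bcns} N. Buchbinder, S. Chen, J. Naor and O. Shamir. Unified algorithms for online learning and competitive analysis. \emph{COLT}, 2012.

\bibitem{dln} L. Devroye, G. Lugosi and G. Neu. Prediction by random-walk perturbation. \emph{COLT}, 2013.

\bibitem{fo} D. Falck and T. Orton. Trading off resource budgets for improved regret bounds. arXiv:2210.05789, 2022.

\bibitem{isss} N. Immorlica, K. A. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. \emph{FOCS}, 2019.

\bibitem{kb} R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34(1), 1980.

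\bibitem{kv} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem{ks} T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. \emph{COLT}, 2020.

\bibitem{kocak} T. Koc\'ak, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. \emph{NeurIPS}, 2014.

\bibitem{rangi} A. Rangi, M. Franceschetti and L. Tran-Thanh. Unifying the stochastic and the adversarial Bandits with Knapsack. arXiv:1811.12253, 2018.

\bibitem{stradi} F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti and C. Kroer. No-regret learning under adversarial resource constraints: a spending plan is all you need! arXiv:2506.13244, 2025.

\bibitem{wl} C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.

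\bibitem{zs} J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22, 2021.

\end{thebibliography}

\end{document}
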